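# Minimax limits of bias estimation in noisy sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, De Persis, Tesi and Monshizadeh determined when constant sensor biases can be recovered from exact relative measurements, and asked how noise affects the recovery. We consider i.i.d. Gaussian noise and measure an estimator by its expected largest error over the sensors. For every connected graph and every bound on the number of biased sensors, we determine the minimax error up to universal constants. When finite, it is a sum of three graph parameters, none of which can be dropped. The matching estimator is centralized and uses exhaustive search. We also show that heterogeneity of the biases, which makes two unbiased sensors sufficient on a noiseless bipartite graph, does not by itself reduce the minimax error. Locating the unbiased sensors requires a gap between the bias magnitudes. We determine this gap from the cover time of the graph, up to a factor $O(\log\log n)$ for $n$ sensors.

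## I. Introduction

In many networks, a sensor observes only the differences between its own state and those of its neighbors, and an imperfect sensor adds a constant bias to all its readings. Shi et al. [1] characterized when such biases can be computed from noiseless data. On a non-bipartite graph every sensor may be biased. On a bipartite graph a strict majority must be unbiased, but two unbiased sensors suffice if the nonzero biases have distinct magnitudes. Time-varying biases were treated later in [2]. The first question left open in [1] is how noise affects the accuracy of the estimates.

Several lines of work bear on this question. Without sparsity, the error of optimal linear estimation from relative measurements is an effective resistance [3]. With at most $k$ biased sensors, the problem becomes a sparse regression whose matrix can be very ill-conditioned. The minimax bounds in [4], [5] concern Euclidean losses and are sharp for suitably conditioned matrices. Kotekal and Gao [6] found the sharp Euclidean rate for a sparse vector observed in white noise up to an unknown common shift. Their model has the same majority threshold as [1], but no topology.

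The results of Juditsky and Nemirovski are closest to ours. In [7] they give sup-norm guarantees for general matrices under a verifiable condition, and compare them with an oracle that knows the support. These guarantees carry a factor $\sqrt{\log n}$. In [8], following Cai and Low [9], they estimate a linear functional over a union of convex sets. Their optimality gap grows with the logarithm of the number of sets, which here is $\log\binom nk$.

*Our contribution.* For i.i.d. Gaussian noise of level $\sigma$, we prove that the minimax sup-norm error is of order
$$\sigma\big(\Omega_k+\Pi_k+\sqrt{\rho_{2k}}\big)$$
whenever $k$ biases are identifiable. The first term is the error when the biased sensors are known. The second is the cost of locating a weak pattern of biases. The third is the cost of deciding between two competing sets of biased sensors. The result holds on every connected graph, loses no logarithm, and uses the same $k$ in both bounds.

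The proof has two main ingredients. A zero-sum game between exit times of a random walk controls the least squares errors on all supports at once. A counting argument then shows that the sparse vectors consistent with the data form an essentially one-dimensional set. We also bound the gap that heterogeneous biases need on bipartite graphs.

Sections II and III contain the preliminaries and the problem formulation. Section IV proves the main theorem, Section V treats heterogeneous biases, and Section VI gives examples.

## II. Preliminaries

### A. Notation

We write $\|v\|=\max_i|v_i|$, and $\|v\|_2$ for the Euclidean norm. The set of vectors in $\mathbb R^n$ with at most $k$ nonzero entries is $\mathcal W_k$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal positive constants. Logarithms are natural.

### B. Graph-theoretic notions

Throughout, $G=(V,E)$ is connected and undirected, with $n\ge2$ nodes and $m$ edges. Its signless incidence matrix $R$ is defined by $(Rv)_{\{i,j\}}=v_i+v_j$, and $Q=R^\top R$.

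A set $S\subseteq V$ is *regular* if the corresponding columns of $R$ are independent. By [1, Lemma 1], every set is regular except $S=V$ in a bipartite graph. For regular $S$, let $K_S$ be $(Q_{SS})^{-1}$ padded with zeros to size $n\times n$, and let $P_S=K_SQ$. Then $P_Sv=v$ whenever $v$ is supported in $S$. In particular $K_SQK_U=K_U$ for $U\subseteq S$, and transposing gives
$$P_UK_S=K_U\qquad(U\subseteq S).\tag{1}$$

Let $(X_t)$ be the simple random walk on $G$, and let $\tau_S=\min\{t\ge0:X_t\notin S\}$.

**Lemma 1.** *For $S\ne V$,*
$$(P_Sv)_i=v_i-\mathbb E_i\big[(-1)^{\tau_S}v_{X_{\tau_S}}\big].$$
*Consequently, $\|P_Sv\|\le2\|v\|$ for every regular $S$.*

*Proof.* The vector $g=v-P_Sv$ equals $v$ outside $S$, and $Qg$ vanishes on $S$. Thus, at each node of $S$, $g$ is minus its average over the neighbors. Hence $(-1)^tg_{X_t}$ is a bounded martingale up to time $\tau_S$, and optional stopping applies. If $V$ is regular, then $P_V=I$. ∎

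If $G$ is bipartite, let $F$ be the diagonal matrix with entries $+1$ on one color class and $-1$ on the other. Then $FQF$ is the Laplacian $L$, and $K_S(i,i)$ is the effective resistance $r_{\rm eff}(i,V\setminus S)$. See [10] for the standard facts on electrical networks used below.

### C. Gaussian estimates

We use two classical inequalities [11]. If $\xi$ is a standard Gaussian vector and $\Phi$ is $c$-Lipschitz, then
$$\mathbb P\big(\Phi(\xi)\ge\mathbb E\Phi(\xi)+cu\big)\le e^{-u^2/2}\qquad(u\ge0).\tag{2}$$
Also, the largest absolute value of $N$ centered Gaussians with variances at most $s$ has expectation at most $\sqrt{2s\log 2N}$. The following testing bound is standard as well.

**Lemma 2.** *Let $N\ge2$, and let $\mathbb P_s=\mathcal N(\mu_s,I)$ for $s=1,\dots,N$. Suppose that $\|\mu_s-\mu\|_2^2\le\frac12\log N$ for some $\mu$ and all $s$. If $A_1,\dots,A_N$ are disjoint events, then $\mathbb P_s(A_s)<0.85$ for some $s$.*

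*Proof.* The density of $\mathbb P_s$ with respect to $\mathbb P=\mathcal N(\mu,I)$ has second moment $e^{\|\mu_s-\mu\|_2^2}\le\sqrt N$. Two applications of Cauchy–Schwarz give
$$\sum_s\mathbb P_s(A_s)\le N^{1/4}\sum_s\sqrt{\mathbb P(A_s)}\le N^{3/4}.$$
Finally, $N^{-1/4}<0.85$. ∎

The proof also covers events that depend on independent auxiliary randomness.

## III. Problem formulation – bias estimation under noise

Each sensor $i$ measures, for each neighbor $j$,
$$z_{ij}=x_j-x_i+w_i+\nu_{ij}.$$
The states $x$ and biases $w$ are unknown, and the $\nu_{ij}$ are independent $\mathcal N(0,\sigma^2/2)$ variables with $\sigma>0$. Estimators may be randomized and may depend on $G$, $k$ and $\sigma$.

*Problem formulation.* For $1\le k\le n$, determine up to universal constants
$$\mathcal E_k=\inf_{\hat w}\ \sup_{x\in\mathbb R^n,\ w\in\mathcal W_k}\mathbb E\|\hat w(z)-w\|.$$

As in [1], the sums $z_{ij}+z_{ji}$ eliminate the states. They form the vector
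$$y=Rw+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_m).$$
The differences $z_{ij}-z_{ji}$ are independent of $y$, and they are pure noise when $x=w/2$. Hence nothing is lost in the worst case by using only $y$. By scaling, we take $\sigma=1$ in the proofs.

We call $k$ *identifiable* if $G$ is non-bipartite or $k<n/2$. In that case every set of at most $2k$ nodes is regular.

## IV. Sparse biases on arbitrary graphs

### A. The optimal error

Fix an identifiable $k$, and put $\eta^S=K_SR^\top\xi$. If $w$ is supported in $S$, then $\sigma\eta^S$ is the error of least squares restricted to $S$. The covariance of $\eta^S$ is $K_S$. By (1) and Lemma 1,
$$\eta^U=P_U\eta^S,\qquad\|\eta^U\|\le2\|\eta^S\|\qquad(U\subseteq S).\tag{3}$$
Define
$$\Omega_k=\max_{|S|\le k}\mathbb E\|\eta^S\|,\qquad \Gamma_k=\mathbb E\max_{|S|\le k}\|\eta^S\|,\qquad \rho_s=\max_{|S|\le s}\max_iK_S(i,i).$$

For each node $i$, choose a set $S_i$ maximizing $K_S(i,i)$ over $|S|\le k$. Let $r_i>0$ be the maximum, and let $h^i$ be the $i$th column of $K_{S_i}$ divided by $r_i$. Then
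$$h^i\in\mathcal W_k,\qquad h^i_i=1,\qquad\|Rh^i\|_2^2=1/r_i.$$
Since $P_{S_i\setminus\{i\}}h^i=0$, Lemma 1 gives
$$|h^i_j|\le\mathbb P_j(\text{the walk reaches } i\text{ before leaving }S_i).\tag{4}$$

Now partition $V$ greedily. At step $t$, let the *center* $a_t$ be an unassigned node $a$ with the largest $r_a$. Its *cell* $C_t$ consists of the unassigned nodes $j$ with $|h^{a_t}_j|\ge1/2$. All ties are broken arbitrarily. Put
$$\Pi_k=\max_t\sqrt{r_{a_t}\log(t+1)}.$$

**Theorem 1.** *Let $G$ be connected. If $k$ is identifiable, then*
$$\mathcal E_k\asymp\sigma\big(\Omega_k+\Pi_k+\sqrt{\rho_{2k}}\big)\asymp\sigma\big(\Gamma_k+\sqrt{\rho_{2k}}\big).$$
*Otherwise $\mathcal E_k=\infty$.*

The theorem follows by combining Propositions 1–3 below.

### B. Lower bounds

**Proposition 1.** *If $k$ is identifiable, then*
$$\mathcal E_k\ge\sigma\max\{\Omega_k,\ \Pi_k/40,\ \sqrt{\rho_{2k}}/14\}.$$
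*Otherwise $\mathcal E_k=\infty$.*

*Proof.* Let $|S|\le k$, and give $w$ the prior $\mathcal N(0,\lambda K_S)$. The posterior is Gaussian with covariance $\frac{\lambda}{1+\lambda}K_S$. By symmetry and convexity, its mean minimizes the expected loss. Thus the Bayes risk is $\sqrt{\lambda/(1+\lambda)}\,\mathbb E\|\eta^S\|$. Letting $\lambda\to\infty$ gives the first bound.

Next, suppose that $N$ vectors in $\mathcal W_k$ have mutual distances at least $d$, and that their images under $R$ satisfy the hypothesis of Lemma 2. The open balls of radius $d/2$ around them are disjoint, so $\mathcal E_k\ge0.075\,d$.

Apply this to $0,\lambda h^{a_1},\dots,\lambda h^{a_t}$, with $\lambda^2=\frac12r_{a_t}\log(t+1)$. The hypothesis holds with $\mu=0$, because $r_{a_s}\ge r_{a_t}$ for $s\le t$. For $s<s'$, we have $h^{a_{s'}}_{a_{s'}}=1$ and $|h^{a_s}_{a_{s'}}|<1/2$. We may therefore take $d=\lambda/2$, which gives the second bound.

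Normalizing a column of a matrix $K_S$ attaining $\rho_{2k}$ gives $h\in\mathcal W_{2k}$ with $\|h\|\ge\sqrt{\rho_{2k}}$ and $\|Rh\|_2=1$. Write $h=w-w'$ with $w,w'\in\mathcal W_k$, and let $\mu$ be the midpoint of $Rw$ and $Rw'$. Since $\frac14\le\frac12\log2$, the third bound follows.

If $k$ is not identifiable, apply the same splitting to arbitrarily large multiples of $F\mathbf 1\in\ker R$. ∎

### C. Controlling all supports at once

The maximum in $\Gamma_k$ may involve exponentially many sets. We reduce it to a maximum over the cells.

**Proposition 2.** *If $k$ is identifiable, then $\Gamma_k\le12\,\Omega_k+15\,\Pi_k$.*

*Proof.* If $k=n$, then (3) gives $\Gamma_n\le2\Omega_n$. Assume $k<n$.

Fix a node $a$. Consider the matrix $M(T,S)=\mathbb P_a(\tau_T\ge\tau_S)$, indexed by the sets of size at most $k$. Since $M(T,S)+M(S,T)\ge1$, every probability vector $p$ satisfies $p^\top Mp\ge1/2$. By von Neumann's minimax theorem, there is a probability distribution $\pi_a$ such that
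$$\sum_T\pi_a(T)\,\mathbb P_a(\tau_T<\tau_S)\le\tfrac12\qquad\text{for all }|S|\le k.\tag{5}$$
For the cell $C_t$ with center $a=a_t$, define
$$\Phi_t(\xi)=4\max_{i\in C_t,\ U\subseteq S_a}|\eta^U_i|+2\sum_T\pi_a(T)\max_{U\subseteq T}|\eta^U_a|.$$

We claim that $\|\eta^S\|\le\max_t\Phi_t(\xi)$ for every $\xi$ and every $|S|\le k$. Write $v=\eta^S$ and choose $i$ with $|v_i|=\|v\|$. Let $C_t$ be the cell containing $i$, and let $a$ be its center.

First apply Lemma 1 and (3) to $S\cap T$ at the node $a$. Since $v$ vanishes outside $S$,
$$|v_a|\le|\eta_a^{S\cap T}|+\|v\|\,\mathbb P_a(\tau_T<\tau_S).$$
Averaging over $T$ and using (5) yields
$$|v_a|\le\sum_T\pi_a(T)|\eta_a^{S\cap T}|+\tfrac12\|v\|.\tag{6}$$

Next apply them to $U=(S\cap S_a)\setminus\{a\}$ at the node $i$. By (4), the walk from $i$ reaches $a$ before leaving $S_a$ with probability at least $1/2$. On that event, $X_{\tau_U}$ is either $a$ or a node outside $S$. Hence
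$$\|v\|=|v_i|\le|\eta^U_i|+\tfrac12|v_a|+\tfrac12\|v\|.\tag{7}$$
Together, (6) and (7) give $\|v\|\le\Phi_t(\xi)$, proving the claim.

By (3), $\mathbb E\Phi_t\le12\Omega_k$. Every variable $\eta_i^U$ appearing in $\Phi_t$ has variance at most $r_i$, and $r_i\le r_{a_t}$ by the greedy choice. Thus $\Phi_t$ is $6\sqrt{r_{a_t}}$-Lipschitz, and (2) gives
$$\mathbb P\Big(\max_t\Phi_t\ge12\Omega_k+6u\Pi_k\Big)\le\sum_{t\ge1}(t+1)^{-u^2/2}.$$
For $u\ge2$, the right-hand side is at most $0.65\cdot4^{-(u-2)}$, whose integral over $[2,\infty)$ is less than $1/2$. Therefore $\mathbb E\max_t\Phi_t\le12\Omega_k+15\Pi_k$. ∎

### D. Sparse vectors consistent with the data

Two candidate bias vectors can differ at $2k$ nodes, which suggests an upper bound in terms of $\Gamma_{2k}$. Section VI-C shows that such a bound would not be sharp. Instead, we examine the geometry of the candidates.

In this subsection $k<n$. Define the seminorm $[v]=\max_{|S|\le k}\|P_Sv\|$ and the *plateau*
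$$\operatorname{Pl}(v)=\{j:|v_j|\ge\|v\|-[v]\}.$$

**Lemma 3.** *Every plateau has more than $k$ nodes. Moreover, if $\operatorname{Pl}(p+q)$ and $\operatorname{Pl}(p-q)$ lie in a common set of at most $2k$ nodes, then*
$$\|p+q\|+\|p-q\|\le2\max\{\|p\|,\|q\|\}+2[p]+2[q].\tag{8}$$

*Proof.* Suppose that $S=\operatorname{Pl}(v)$ has at most $k$ nodes. At a node $i$ with $|v_i|=\|v\|$, Lemma 1 gives $|(P_Sv)_i|>[v]$, a contradiction.

In the second statement, the two plateaus must therefore share a node $j$. Now use $|p_j+q_j|+|p_j-q_j|=2\max\{|p_j|,|q_j|\}$. ∎

**Lemma 4.** *Let $v^0,v^1,v^2\in\mathcal W_k$ satisfy*
$$[v^a-v^b]\le\delta,\qquad\|v^a-v^b\|\le d:=\|v^1-v^0\|\qquad\text{for all }a,b.$$
*If $d\ge10^4\delta>0$, then $v^2$ is within distance $d/20$ of the segment joining $v^0$ and $v^1$.*

*Proof.* Put $p=v^1-v^0$ and choose $i$ with $|p_i|=d$. Then $v^2_i=v^0_i+tp_i$ for some $t\in[0,1]$. Exchanging $v^0$ and $v^1$ if necessary, assume $t\ge1/2$. Let
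$$q=v^2-v^0-tp=(1-t)(v^2-v^0)+t(v^2-v^1).$$
We have $q_i=0$, $[q]\le\delta$ and $\beta:=\|q\|\le d$. Suppose for contradiction that $\beta>d/20$, so that $\beta>500\delta$.

*Step 1.* The vectors $p\pm q/2$ have norm at least $d$. Outside the support of $p$, their entries have magnitude at most $d/2$. Their plateaus therefore lie in the support of $p$, which has at most $2k$ nodes.

By (8), the sum of their norms is at most $2d+3\delta$, so each norm is at most $d+3\delta$. Thus $|p_j|+|q_j|/2\le d+3\delta$ for all $j$. In particular,
$$|p_j|\ge d-\delta,\qquad|q_j|\le8\delta\qquad\text{on }J:=\operatorname{Pl}(p).\tag{9}$$

*Step 2.* By (9), $J$ and $\operatorname{Pl}(q)$ are disjoint, so their union has more than $2k$ nodes. The vectors $p$ and $tp+q=v^2-v^0$ belong to $\mathcal W_{2k}$, and by (9) neither vanishes anywhere on $J$. Hence each vanishes somewhere on $\operatorname{Pl}(q)$.

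A zero of $p$ in $\operatorname{Pl}(q)$ shows that both vectors $q\pm p/40$ have norm at least $\beta-\delta$. At a zero $b\in\operatorname{Pl}(q)$ of $tp+q$, we have $|p_b|\ge|q_b|\ge\beta-\delta$. So one of these two norms is at least $\frac{41}{40}(\beta-\delta)$.

*Step 3.* On their plateaus, the vectors $q\pm p/40$ have entries of magnitude at least $\beta-3\delta>0$. On $J$, the magnitudes are at most $8\delta+d/40<\beta-3\delta$. Both plateaus therefore lie in the union of the supports of $v^0,v^1,v^2$ and avoid $J$. That union contains $J$, so fewer than $2k$ nodes are available.

Since $\|p/40\|<\beta$, inequality (8) gives
$$\tfrac{81}{40}(\beta-\delta)\le2\beta+4\delta.$$
Thus $\beta\le241\delta$, a contradiction. ∎

**Lemma 5.** *Let $\varepsilon=10^4\delta>0$. Suppose that $\mathcal M\subset\mathcal W_k$ is finite and that distinct $v,v'\in\mathcal M$ satisfy $[v-v']\le\delta$ and $\|v-v'\|>\varepsilon$. If $\mathcal M$ has diameter at most $2^j\varepsilon$ for an integer $j\ge0$, then $|\mathcal M|\le3^j$.*

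*Proof.* The claim is immediate if $j=0$ or $|\mathcal M|\le1$. Otherwise, choose a pair attaining the diameter $d>\varepsilon$. By Lemma 4, all of $\mathcal M$ lies within $d/20$ of the segment joining this pair. Cutting the segment into thirds partitions $\mathcal M$ into three sets of diameter at most $d/3+d/10<d/2$. Apply induction on $j$. ∎

### E. A matching estimator

We choose among the candidates by pairwise tests, using the selection rule of Birgé [12]. Draw an independent standard Gaussian vector $\xi'$, and put $y^\pm=y\pm\xi'$. Then $y^\pm=Rw+\sqrt2\,\xi^\pm$, where $\xi^+$ and $\xi^-$ are independent standard Gaussian vectors.

**Algorithm 1** (level $\ell=1,2,\dots$).

1. Set $\delta=4(\Gamma_k+\sqrt{\ell\rho_{2k}})$ and $\varepsilon_\ell=10^4\delta$.
2. Call a rational vector $v\in\mathcal W_k$ a *candidate* if
$$\max_{|S|\le k}\|K_SR^\top(y^+-Rv)\|<\delta/2.\tag{10}$$
3. Scan the candidates in a fixed order. Keep one if its distance from all those already kept exceeds $\varepsilon_\ell$. Let $\mathcal M$ be the resulting set.
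4. For each pair $\{v,v'\}\subseteq\mathcal M$, let $U$ be the union of their supports, and let $i$ be the first node with $|v_i-v'_i|=\|v-v'\|$. The vector whose $i$th entry is closer to $(K_UR^\top y^-)_i$ *beats* the other.
5. The *score* of a vector is its largest distance to a vector that beats it, or zero if it is unbeaten. Return a vector $\hat w^\ell$ of least score, or zero if $\mathcal M$ is empty.

Ties are broken by the fixed order. Taking $S$ to be the support of $v$ in (10) shows that the candidates form a bounded set, so $\mathcal M$ is finite.

**Proposition 3.** *If $k$ is identifiable, then $\mathcal E_k\lesssim\sigma(\Gamma_k+\sqrt{\rho_{2k}})$.*

*Proof.* For $k=n$, least squares has risk $\mathbb E\|\eta^V\|\le\Gamma_n$. Let $k<n$, fix $\ell$, and write $\varepsilon=\varepsilon_\ell$.

The function $\xi\mapsto\max_{|S|\le k}\|\eta^S\|$ is $\sqrt{\rho_{2k}}$-Lipschitz. By (2), the true vector $w$ satisfies (10) with probability at least $1-e^{-\ell}$. Condition on such a value of $y^+$. Then $w$ is a limit of candidates, so $\|w-v^*\|\le\varepsilon$ for some $v^*\in\mathcal M$. By (10), Lemma 5 applies to all subsets of $\mathcal M$.

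Consider the test between $v^*$ and a vector $v\in\mathcal M$ at distance $d>8\varepsilon$. We have
$$(K_UR^\top y^-)_i-v^*_i=\big(P_U(w-v^*)\big)_i+\sqrt2\,(K_UR^\top\xi^-)_i.$$
The first term has magnitude at most $2\varepsilon<d/4$. The second is a centered Gaussian of variance at most $2\rho_{2k}$. For $v$ to win, the sum must have magnitude at least $d/2$. This has probability at most $2\exp(-d^2/(64\rho_{2k}))$.

By Lemma 5, at most $3^{j+2}$ vectors satisfy $2^j\varepsilon<d\le2^{j+1}\varepsilon$. Since $\varepsilon^2\ge10^8\ell\rho_{2k}$, the score of $v^*$ exceeds $8\varepsilon$ with probability at most
$$\sum_{j\ge3}2\cdot3^{j+2}\exp(-4^{j-3}10^8\ell)\le e^{-\ell}.$$
If $\hat w^\ell\ne v^*$, one of the two beats the other. Their distance is then at most the larger of their scores, which is that of $v^*$. Therefore
$$\mathbb P(\|\hat w^\ell-w\|>9\varepsilon_\ell)\le2e^{-\ell}.$$

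Finally, we combine the levels by intersecting confidence sets, as in [13]. Let $B_\ell$ be the closed ball of radius $9\varepsilon_\ell$ around $\hat w^\ell$. Take the least $\ell$ for which the box $\bigcap_{j\ge\ell}B_j$ is nonempty, and return its center $\hat w$.

Let $\ell^*$ be the least $\ell$ for which this box contains $w$. Then $\mathbb P(\ell^*>\ell)\le4e^{-\ell}$, and both $w$ and $\hat w$ lie in $B_{\ell^*}$. Hence
$$\mathbb E\|\hat w-w\|\le18\,\mathbb E\varepsilon_{\ell^*}\lesssim\Gamma_k+\sqrt{\rho_{2k}}.\qquad∎$$

This completes the proof of Theorem 1.

## V. Heterogeneous biases on bipartite graphs

Let $\mathcal W_k^a$ consist of the vectors in $\mathcal W_k$ whose nonzero entries have distinct magnitudes. Without noise, every vector in $\mathcal W^a_{n-2}$ is recoverable [1, Theorem 5]. This advantage disappears in the worst case at any positive noise level.

**Proposition 4.** *Replacing $\mathcal W_k$ by $\mathcal W_k^a$ leaves $\mathcal E_k$ unchanged. In particular, the minimax error remains infinite if $G$ is bipartite and $k\ge n/2$.*

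*Proof.* By Fatou's lemma, the risk of any estimator is lower semicontinuous in $w$. The set $\mathcal W_k^a$ is dense in $\mathcal W_k$, so the two suprema agree. ∎

We therefore impose a gap. Let $\mathcal H_\Delta$ be the set of vectors with at least two zero entries such that
$$\big||w_i|-|w_j|\big|\ge\Delta\qquad\text{whenever }i\ne j\text{ and }(w_i,w_j)\ne(0,0).$$
Let $\Delta^*$ be the infimum of the $\Delta>0$ for which some rule finds the set of unbiased sensors with probability at least $0.9$, for every $x$ and every $w\in\mathcal H_\Delta$.

The cover time $t_{\rm cov}$ is the expected time for the random walk to visit all nodes, from the worst starting node. Put
$$\Lambda^2=\max_{Z\subseteq V,\ |Z|\ge2}\ \Big(\log|Z|\min_{i\ne j\in Z}r_{\rm eff}(i,j)\Big).$$

**Theorem 2.** *If $G$ is connected and bipartite, with $n\ge3$, then*
$$\frac{\sigma\sqrt{t_{\rm cov}/m}}{\log\log n}\ \lesssim\ \sigma\Lambda\ \lesssim\ \Delta^*\ \lesssim\ \sigma\sqrt{t_{\rm cov}/m}.$$

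The first inequality is a form of the bound of Kahn, Kim, Lovász and Vu [14].

*Proof.* We work with $\theta=Fw$. This change preserves $\mathcal H_\Delta$, and $\|Rw\|_2^2$ is the energy $\theta^\top L\theta$.

*Upper bound.* A solution of $Q\hat w=R^\top y$ satisfies $F\hat w=\theta+\phi+c\mathbf 1$ for some $c$, where $\phi$ is the Gaussian free field pinned at one node. Thus $\mathbb E(\phi_i-\phi_j)^2=r_{\rm eff}(i,j)$. Ding, Lee and Peres [15, Theorem 1.1] proved that $\mathbb E\max_i\phi_i\asymp\sqrt{t_{\rm cov}/m}$.

If $\max\phi-\min\phi<\Delta/2$, then two entries of $F\hat w$ differ by less than $\Delta/2$ exactly when both sensors are unbiased. Markov's inequality gives $\Delta^*\le40\,\mathbb E\max_i\phi_i$.

*First inequality.* Dudley's entropy bound [11], applied in the metric $\sqrt{r_{\rm eff}}$, gives
$$\mathbb E\max_i\phi_i\lesssim\int_0^{2\Lambda}\min\{\Lambda/u,\sqrt{\log n}\}\,du\lesssim\Lambda\log\log n.$$

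*Lower bound on $\Delta^*$.* Let $Z$ have $N$ nodes with mutual resistances at least $r$. We show that $\Delta^*\gtrsim\sqrt{r\log N}$.

Suppose first that $N\ge4$. For $a\in Z$, let $g^a\in[0,1]^V$ equal $1$ at $a$, vanish on $Z\setminus\{a\}$, and be harmonic elsewhere. Reducing the network to $Z$ preserves the resistances between its nodes. If $c_{ab}$ are the reduced conductances, then $g^a$ has energy $\sum_bc_{ab}$. Foster's identity states that
$$\sum_{\{a,b\}\subseteq Z}c_{ab}\,r_{\rm eff}(a,b)=N-1.$$
So these energies sum to less than $2N/r$. We can therefore choose $t=\lfloor N/2\rfloor$ disjoint pairs $\{a_s,b_s\}\subseteq Z$ such that each $g^{a_s}$ has energy at most $4/r$.

Partition $V$ into these pairs, numbered $1,\dots,t$, followed by singletons. Define $\theta^0$ by assigning the value $10^{j+1}\Delta$ to group $j$ and then adding $\Delta$ at each $a_s$. For $1\le s\le t$, let
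$$\theta^s=\theta^0-\Delta g^{a_s}-10^{s+1}\Delta\mathbf 1.$$
This vector vanishes on $\{a_s,b_s\}$. On group $j\ne s$, its magnitudes are within $\Delta$ of $|10^{j+1}-10^{s+1}|\Delta$, and these numbers are distinct positive multiples of $100\Delta$. Within each other pair, the magnitudes differ by exactly $\Delta$. Hence $\theta^s\in\mathcal H_\Delta$, and the $t$ zero sets are different.

Moreover, $\|RF(\theta^s-\theta^0)\|_2^2\le4\Delta^2/r$. By Lemma 2, no rule succeeds with probability $0.9$ under all these hypotheses if $\Delta^2\le\frac r8\log t$.

Now suppose that $N\le3$. Choose distinct $a,b\in Z$ and a third node $c\in V$. Let $u$ be the potential with $u_a=1$ and $u_b=0$. Exchanging $a$ and $b$ if necessary, assume $u_c\le1/2$. Then $g=\max\{2u-1,0\}$ equals $1$ at $a$, vanishes at $b$ and $c$, and has energy at most $4/r$.

Let $\theta^0$ vanish on $\{a,b,c\}$ and take the values $10^2\Delta,10^3\Delta,\dots$ elsewhere. The vectors $\theta^0$ and $\theta^0+\Delta g$ lie in $\mathcal H_\Delta$ and have different zero sets. Lemma 2 gives $\Delta^*\gtrsim\sqrt r$. ∎

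## VI. Examples

We repeatedly use the bound $\Omega_k+\Pi_k\lesssim\sqrt{\rho_k\log n}$. Also, each cell has at most $k$ nodes, so there are at least $n/k$ centers.

### A. Cycles

On a cycle of either parity, for $1\le k<n/2$,
$$\mathcal E_k\asymp\sigma\sqrt{k\log(1+n/k)}.$$
Indeed, a proper subset $S$ is a union of arcs. On an arc of $s$ nodes, $\eta^S$ is a Gaussian random walk bridge up to alternating signs, and
$$|K_S(i,j)|=\frac{i(s+1-j)}{s+1}\qquad(1\le i\le j\le s).$$
Thus $r_i\asymp\rho_{2k}\asymp k$. The squared maximum of each bridge has expectation $O(s)$, so $\Omega_k\lesssim\sqrt k$. The formula also shows that the centers are more than $k/4$ apart. Their number is therefore of order $n/k$, which gives the stated rate. For $k=1$, the term $\Pi_k$ dominates the other two by a factor of order $\sqrt{\log n}$.

For comparison, both the limit of the estimator in [1, Section IV] and the $\ell_1$ program in [1, Remark 3] solve $Q\hat w=R^\top y$. Any such solution satisfies $P_S(\hat w-w)=\sigma\eta^S$. Taking $|S|=n-1$ in Lemma 1 shows that its expected error is $\gtrsim\sigma\sqrt n$. With one biased sensor, the optimal error is only of order $\sigma\sqrt{\log n}$.

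### B. Two-dimensional grids

On a square torus of even side length, for $1\le k<n/2$,
$$\mathcal E_k\asymp\sigma\sqrt{\log(k+1)\log n}.$$
We use the following standard estimates [10], [16]. Nodes at distance $d$ have resistance $O(\log(d+1))$. For a square box of $s$ nodes, the resistance from its center to its exterior is of order $\log(s+1)$, and so is the expected sup-norm of its free field.

Since a set of $2k$ nodes misses a node within distance $2k$ of any given node, these estimates give $r_i\asymp\rho_{2k}\asymp\log(k+1)$. This proves the upper bound. The lower bound follows by adding $\Omega_k^2\gtrsim\log^2(k+1)$ and $\Pi_k^2\gtrsim\log(k+1)\log(1+n/k)$.

### C. Weakly connected clusters

Take $k+1$ copies of the complete bipartite graph $K_{k,k}$, with $k\ge2$. Join one central copy to each of the others by a single edge.

Resistances within a copy are at most $2/k$, and a set of $k$ nodes misses a node in every copy. Hence $\rho_k\le2/k$, and $\Omega_k+\Pi_k\to0$ as $k\to\infty$. An outer copy has $2k$ nodes and only one outgoing edge, while the graph has diameter at most $8$. So $1\le\rho_{2k}\le8$ and $\mathcal E_k\asymp\sigma$. The term $\sqrt{\rho_{2k}}$ cannot be dropped.

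The vectors $\eta^S$ of the outer copies depend on disjoint sets of edges, and each has an entry of variance $1$. Therefore $\Gamma_{2k}\gtrsim\sqrt{\log k}$, so $\sigma\Gamma_{2k}$ is not the minimax rate.

### D. A network with many scales

Build a tree with $H$ generations. Each node of generation $j-1$ has $2^{4^j}$ children, each joined to it by a path of $4^{H-j}$ edges. Attach a triangle at the root and take $k=n$.

Here $R$ is invertible. Up to alternating signs, $\eta^V$ has independent standard Gaussian increments along the tree edges. Following the child with the largest increment gains order $2^H$ in each generation. Thus $\Omega_n\gtrsim H2^H$.

Since $K_V-K_S$ is the covariance of $\eta^V-\eta^S$, we may take every $S_i=V$, and $\rho_{2n}\lesssim4^H$. For $s<t$, we have $|K_V(a_s,a_t)|<r_{a_s}/2$, so both $\eta^V_{a_s}\pm\eta^V_{a_t}$ have variance greater than $r_{a_t}$. One of these variances is at most the graph distance between the two nodes. The first $t$ centers are therefore more than $r_{a_t}$ apart.

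For each $j\le H$, the graph can be covered by $e^{O(4^j)}$ sets of diameter $O(4^{H-j})$, and $\log n=O(4^H)$. It follows that $\Pi_n\lesssim2^H$. Hence $\Omega_k$ cannot be dropped either.

## VII. Conclusion

Under i.i.d. Gaussian noise, Theorem 1 gives the best achievable sup-norm accuracy of bias estimation, up to universal constants, for every connected graph and every sparsity level. Theorem 2 quantifies how heterogeneous the biases must be for two unbiased sensors to be located on a bipartite graph.

Two questions remain. Our estimator is centralized and exhaustive, with large constants, and we do not know whether a polynomial-time or distributed method attains the same rate on every graph. We also have not closed the factor $\log\log n$ in Theorem 2.

## References

[1] M. Shi, C. De Persis, P. Tesi and N. Monshizadeh, "Bias estimation in sensor networks," *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 3, 2020. Numbering follows arXiv:1905.08998.

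[2] M. Shi, "Distributed estimation of time-varying biases in relative state measurements," *IEEE Trans. Autom. Control*, doi:10.1109/TAC.2021.3115429.

[3] P. Barooah and J. P. Hespanha, "Error scaling laws for linear optimal estimation from relative measurements," arXiv:0904.2863.

[4] G. Raskutti, M. J. Wainwright and B. Yu, "Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls," arXiv:0910.2042.

[5] E. J. Candès and M. A. Davenport, "How well can we estimate a sparse vector?" arXiv:1104.5246.

[6] S. Kotekal and C. Gao, "Sparsity meets correlation in Gaussian sequence model," arXiv:2312.09356.

[7] A. Juditsky and A. Nemirovski, "Accuracy guarantees for $\ell_1$-recovery," arXiv:1008.3651.

[8] A. Juditsky and A. Nemirovski, "Near-optimal recovery of linear and $N$-convex functions on unions of convex sets," arXiv:1804.00355.

[9] T. T. Cai and M. G. Low, "Minimax estimation of linear functionals over nonconvex parameter spaces," *Ann. Statist.*, vol. 32, 2004.

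[10] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[11] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[12] L. Birgé, "Model selection via testing: an alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, 2006.

[13] L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira, "Sub-Gaussian mean estimators," *Ann. Statist.*, vol. 44, 2016.

[14] J. Kahn, J. H. Kim, L. Lovász and V. H. Vu, "The cover time, the blanket time, and the Matthews bound," *Proc. FOCS*, 2000.

[15] J. Ding, J. R. Lee and Y. Peres, "Cover times, blanket times, and majorizing measures," *Ann. of Math.*, vol. 175, 2012.

[16] E. Bolthausen, J.-D. Deuschel and G. Giacomin, "Entropic repulsion and the maximum of the two-dimensional harmonic crystal," *Ann. Probab.*, vol. 29, 2001.
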